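\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\code}[1]{\mathcal{#1}}
\allowdisplaybreaks

\begin{document}

\title{Interaction Can Increase the Capacity of Private Information Retrieval from Linearly Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from noncolluding nodes that store files encoded with a fixed linear code. For replicated data, neither additional rounds of communication nor a vanishing probability of error increases the PIR capacity. We show that this remains true for MDS-PIR capacity-achieving codes, but that both statements fail for general linear codes. Over every prime field with at least five elements, we construct codes for which, with three or more files, two rounds achieve a higher rate than all single-round protocols, linear or not. We do so both for zero error and for vanishing error. Under the same assumptions, we give a code whose single-round capacity is strictly larger with vanishing error than with zero error. For an explicit $[7,5]$ code, we determine the single-round zero-error capacity in the limit of many files and exceed it in two rounds. With zero error, many files, and suitable long codes over large prime fields, a second round raises the capacity by a factor of at least $8/7-o(1)$.
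\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.} \cite{CGKS}, lets a user download one of $f$ files from a set of storage nodes while hiding from each node which file it wants. For large files the figure of merit is the PIR rate, the file size divided by the download, and its supremum is the PIR capacity. Sun and Jafar found the capacity of replicated storage \cite{SJ17}. Banawan and Ulukus found it for storage encoded with a maximum distance separable (MDS) code \cite{BU18}, and their value is known as the MDS-PIR capacity.

Kumar \emph{et al.} \cite{KLRG19} identified a wider class of linear codes that reach this value, the \emph{MDS-PIR capacity-achieving} codes, and Lin \emph{et al.} \cite{LKRG18} proved a matching converse. Lin \emph{et al.} also asked for the best rate that an arbitrary linear storage code admits. They observed that one habit formed on MDS codes should be dropped: outside their class, the known protocols improve when the nodes send unequal amounts.

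Two further conventions are built into their question. The user sends all queries at once, and it never errs. Both are harmless for replicated storage, where neither several rounds nor a vanishing error probability raises the capacity \cite{SJ18}. The known benefits of relaxing them lie elsewhere. Multiround nonlinear protocols with vanishing error can reduce the storage overhead when the storage is designed together with the protocol \cite{SJ18}, although nonlinearity alone already gives such a reduction \cite{TSC23}. Interaction also helps against Byzantine nodes \cite{YLK19}. We are not aware of a linear storage code with honest noncolluding nodes for which either relaxation was known to raise the capacity.

In this paper, we first show that neither relaxation helps for MDS-PIR capacity-achieving codes (Theorem~\ref{thm:nogain}). Our main result is that both can help for other codes. For every prime $p\ge5$, we construct linear codes over $\mathrm{GF}(p)$ that give the following strict separations for all $f\ge3$ (Theorem~\ref{thm:main}).
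\begin{itemize}
\item With zero error, two rounds beat one round.
\item With vanishing error, two rounds beat one round. Moreover, four rounds with zero error beat one round with vanishing error.
\item With one round, vanishing error beats zero error.
\end{itemize}
In each case the comparison is with all single-round protocols, including nonlinear ones with any number of stripes. For many files, the first and third separations already occur for a $[7,5]$ code, for which we prove that Protocol~A of \cite{LKRG18} attains the asymptotic single-round zero-error capacity (Theorem~\ref{thm:small}). Thus the single-round capacity need not be the fundamental limit of a coded storage system.

In our codes, cancelling interference is a node repair problem. Interaction allows one node to decode the quantization errors of two others and to forward only their difference. The usual converse argument cannot detect this gain, since it extends to any number of rounds. We use instead two inequalities that evaluate the response functions of the nodes on recombined inputs, which is possible only if these functions are fixed in advance.

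Several ingredients come from earlier work. Nonlinear repair over prime fields, in one round and with zero error, was introduced by Con and Tamo \cite{CT21}. Digit-restricted variables for which $X+2Y$ has more entropy than $X+Y$ are used for interference channels in \cite{EO09,WSV15}, and the gap between the entropies of sums and differences is studied in \cite{LP08}. Our vanishing-error scheme combines quantization, binning \cite{SW73}, and linear hashing \cite{KM79} in the manner of Ahlswede and Han \cite{AH83}. Merging pairwise secrets into a common one is a standard step in secret key agreement \cite{CN04}. One of our two inequalities rests on the sumset inequality of Kaimanovich and Vershik \cite{KV83}.

\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

Let $\Nat{a}=\{1,\ldots,a\}$ and $\F=\mathrm{GF}(q)$. Entropy $\HH$, mutual information $\II$, and logarithms without a subscript are in base $q$. If $v$ has one part for each file, then $v^{(j)}$ is the part of file $j$, and $v^{\le j}$, $v^{<j}$, and $v^{>j}$ collect the parts with the indicated indices. An information set of an $[n,k]$ code is a set of $k$ coordinates that determines the codeword.

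\subsection{System Model}

We use the storage model of \cite{LKRG18}. The files $\bm X^{(1)},\ldots,\bm X^{(f)}$ are independent uniform $\beta\times k$ matrices over $\F$. Each of their rows, called a stripe, is encoded with an $[n,k]$ linear code $\code C$, where $k<n$. Node $l$ stores the $l$-th coordinate of all $\beta f$ codewords. Its content is a vector $\bm c_l$ in $V=(\F^\beta)^f$.

\subsection{Privacy Model}

The user holds an index $\theta\in\Nat f$ and a finite random variable $\Omega$ that is independent of the files.

\begin{definition}\label{def:protocol}
In each round of a \emph{$\tau$-round PIR protocol}, the user sends every node a query that is a function of $\theta$, $\Omega$, and the responses of earlier rounds. Node $l$ responds with a string over $\F$ that is a function of $\bm c_l$ and the queries it has received. For given queries, the possible strings form a prefix-free set, which may consist of the empty string alone. We require the following.
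\begin{itemize}
\item \emph{Privacy:} for each $l$, the joint distribution of the queries to node $l$, its responses, and all $f$ files does not depend on $\theta$.
\item \emph{Recovery:} for each $\theta$, the user outputs $\bm X^{(\theta)}$ with probability at least $1-P_{\mathrm e}$.
\end{itemize}
\end{definition}

The setting of \cite{LKRG18} is $\tau=1$ and $P_{\mathrm e}=0$. By Fano's inequality,
\begin{equation}\label{eq:fano}
\HH\bigl(\bm X^{(\theta)}\bigm|\Omega,\text{all responses}\bigr)\le\beta\delta,
\end{equation}
where $\delta$ depends only on $q$, $k$, and $P_{\mathrm e}$, tends to zero with $P_{\mathrm e}$, and is zero if $P_{\mathrm e}=0$.

\subsection{PIR Rate and Capacity}

By privacy, the expected number of symbols downloaded from each node does not depend on $\theta$. Let $\DD$ be the total over all nodes.

\begin{definition}
The rate of a protocol is $\beta k/\DD$. The \emph{zero-error capacity} $\CC_f^{\tau,0}(\code C)$ is the supremum of the rate over all $\beta$ and all $\tau$-round protocols with $P_{\mathrm e}=0$. The \emph{vanishing-error capacity} $\CC_f^{\tau,\epsilon}(\code C)$ is the limit of the corresponding supremum as $P_{\mathrm e}\downarrow0$.
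\end{definition}

Both capacities are nonincreasing in $f$, because the user can generate a dummy file and upload its code symbols. The subscript $\infty$ denotes the limit in $f$.

\subsection{MDS-PIR Capacity-Achieving Codes}

A code is \emph{MDS-PIR capacity-achieving} \cite{KLRG19,LKRG18} if it has $\nu$ information sets, not necessarily distinct, such that every coordinate lies in the same number $\kappa$ of them. Then $\kappa/\nu=k/n$. All MDS codes have this property.

\begin{theorem}[\cite{KLRG19,LKRG18}]\label{thm:known}
If $\code C$ is an $[n,k]$ MDS-PIR capacity-achieving code, then
\[
\CC_f^{1,0}(\code C)=\CC_f^{[n,k]}\triangleq\Biggl(\sum_{j=0}^{f-1}\Bigl(\frac kn\Bigr)^j\Biggr)^{-1}.
\]
\end{theorem}

\section{Multiround Capacity of MDS-PIR Capacity-Achieving Codes}

We begin with the codes for which nothing can be gained.

\begin{theorem}\label{thm:nogain}
If $\code C$ is an $[n,k]$ MDS-PIR capacity-achieving code over any finite field, then $\CC_f^{\tau,0}(\code C)=\CC_f^{\tau,\epsilon}(\code C)=\CC_f^{[n,k]}$ for all $\tau$ and $f$.
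\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nogain}.
\end{IEEEproof}

\section{Interaction Helps: Beyond the Single-Round Capacity}

Throughout this section, $q=p\ge5$ is a prime. We start with an example, then describe a family of codes with a protocol and a single-round converse, and finally compare the two.

\subsection{A Second Round Improves Protocol~A}

\begin{example}\label{ex:small}
Let $\code C_0$ be the $[7,5]$ code of all $(x,y,z,w_1,w_2,w_3,w_4)$ with
\[
x+z=2y,\qquad w_1+w_2+w_3+w_4=x-y .
\]
We name each node after its coordinate. In a \emph{pass}, the user draws a fresh uniform $\bm v\in V$ and node $l$ computes $\langle\bm v,\bm c_l\rangle$. These values form a codeword, the interference. Adding a unit vector to the query of a node adds one desired code symbol to its value and leaves its query uniform \cite{TER16,KLRG19}.

The code corrects the erasure patterns $\{x,w_1\}$ and $\{y,w_2\}$. Hence two passes with seven responses each retrieve these four symbols of a stripe. A third pass retrieves $w_3$, which completes an information set. It needs the responses of $w_1,\ldots,w_4$ and the interference value $x-y$. If this value is obtained at a cost of $b$ symbols, the rate is
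\begin{equation}\label{eq:smallrate}
\frac{5}{18+b}.
\end{equation}
Downloading $x$ and $y$ gives $b=2$ and rate $1/4$. This is the rate $1-\kappa/\nu$ of the file-independent Protocol~A of \cite{LKRG18} with $\kappa/\nu=3/4$.

Now let $p=17$. Write each $a\in\{0,\ldots,15\}$ as $\bar a+\phi(a)$ with $\bar a\in\{0,2,8,10\}$ and $\phi(a)\in\{0,1,4,5\}$, and put $\overline{16}=16$ and $\phi(16)=0$. In the third pass, nodes $x$ and $y$ send only $\bar x$ and $\bar y$, each of which has five possible values. The user forwards them to node $z$, which is private because they do not involve $\theta$. Node $z$ computes
\[
z+\bar x-2\bar y=2\phi(y)-\phi(x).
\]
The $16$ pairs $(\phi(x),\phi(y))$ give the distinct values $-5,\ldots,10$, so node $z$ learns the pair. It returns $\phi(x)-\phi(y)$, which has only nine possible values, and the user obtains $x-y$. Over many stripes, $b$ approaches $\log_{17}(5\cdot5\cdot9)<1.92$.
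\end{example}

We will see that, as $f\to\infty$, no single-round zero-error protocol for $\code C_0$ exceeds rate $1/4$.

\subsection{A Family of Storage Codes}

The \emph{star code} $\code S_m$ is the $[2m+1,m+1]$ code with coordinates
\[
y,\qquad x_i=y+u_i,\qquad z_i=y-u_i,\qquad i\in\Nat m .
\]
We call $u_1,\ldots,u_m$ the \emph{offsets} of the codeword.

\begin{definition}\label{def:family}
Let $m,t,g,M$ be positive integers and $r=mt$. Let $\bm H$ be an $r\times s$ matrix of one of two types:
\[
\text{type I: } r=1,\ s\ge2,\ \bm H=(1,\ldots,1);\qquad
\text{type II: } s=r+1,\ \bm H=(\bm I_r\mid-\bm 1).
\]
A codeword of $\code C(m,t,g,M,\bm H)$ is formed as follows. Take $g$ groups, each consisting of $t$ arbitrary codewords of $\code S_m$, and store each of their coordinates on $M$ \emph{helper nodes}. Let $\bm u_a\in\F^r$ list the offsets in group $a$. Then $s$ \emph{main nodes} store the entries of an arbitrary solution $\bm w\in\F^s$ of
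\begin{equation}\label{eq:coupling}
\bm H\bm w=\bm u_1+\cdots+\bm u_g .
\end{equation}
\end{definition}

This code has $n=gtM(2m+1)+s$ and $k=gt(m+1)+s-r$. For both types, any $r$ columns of $\bm H$ are linearly independent. Hence, given the helper symbols, any $s-r$ main symbols can be chosen freely and determine the others. The code $\code C_0$ has $m=t=g=M=1$ and type~I with $s=4$.

\subsection{Protocol~R: PIR from Repair}

A \emph{repair scheme with bandwidth $b$} for $\code S_m$ is a sequence of protocols, without a privacy requirement, between a user and $2m+1$ nodes that hold $N$ codewords of $\code S_m$. For every choice of the codewords, the expected download is at most $(b+o(1))N$ and the user recovers all offsets, either always (zero error) or with probability $1-o(1)$ (vanishing error). The $o(1)$ terms refer to $N\to\infty$ and are uniform in the codewords. Downloading an information set gives $b=m+1$. Define
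\begin{equation}\label{eq:gamma}
\gamma_p=\max_{L\ge1:\,4^L\le p}\ \frac{L}{2\log_2p}\Biggl(\frac{4^L\lfloor p/4^L\rfloor}{p}\Biggr)^2 .
\end{equation}
Then $0<\gamma_p\le1/4$, and the choice $L=\lfloor\log_4(p/\log_2p)\rfloor$ shows that $\gamma_p\to1/4$ as $p\to\infty$.

\begin{theorem}\label{thm:repair}
There is a constant $\zeta_p>0$ such that, for every $m$, the code $\code S_m$ has
\begin{enumerate}
\item a zero-error repair scheme with bandwidth $m+1-\gamma_p/m$ that uses four rounds, and only two if $m=1$;
\item a vanishing-error repair scheme with bandwidth $m+1-\zeta_p/m^3$ that uses two rounds, and only one if $m=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:repair}.
\end{IEEEproof}

Protocol~R applies such a scheme to the interference, as in Example~\ref{ex:small}.

\begin{theorem}\label{thm:protocol}
Let $\code C=\code C(m,t,g,M,\bm H)$ with $M\ge2$. If $\code S_m$ has a $\tau$-round zero-error repair scheme with bandwidth $b$, then for every $f$,
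\begin{equation}\label{eq:ach}
\frac{k}{\CC_f^{\tau,0}(\code C)}\le gt(m+1)\frac{M}{M-1}+\frac{s-r}{r}\,(s+gtb).
\end{equation}
A vanishing-error repair scheme gives the same bound for $\CC_f^{\tau,\epsilon}(\code C)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:protocol}.
\end{IEEEproof}

\subsection{A Converse for Single-Round Protocols}

The savings in Theorem~\ref{thm:repair} are inverse polynomial in $m$. The converse rests on the fact that one round saves at most $2^{-m}$, and saves nothing when $m=1$ and errors are forbidden.

\begin{theorem}\label{thm:converse}
Let $\code C=\code C(m,t,g,M,\bm H)$ and $c=(m+1-2^{-m})/m$. If $f\ge gc+1$, then
\begin{equation}\label{eq:conv}
\frac{k}{\CC_f^{1,\epsilon}(\code C)}\ge gcs+(s-r)+(s-r)\Bigl(1-\frac{gc}{f-1}\Bigr)\sum_{j=1}^{f-1}\Bigl(1-\frac rs\Bigr)^j .
\end{equation}
If $m=1$, the same statement holds for $\CC_f^{1,0}(\code C)$ with $c=2$.
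\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The right-hand side of \eqref{eq:conv} is at least $gcs+s-r$, and it tends to $gcs+s(s-r)/r$ as $f\to\infty$.

\subsection{Separation of the Capacities}

\begin{theorem}\label{thm:small}
For every prime $p\ge5$, the $[7,5]$ code $\code C_0$ satisfies
\[
\CC_\infty^{1,0}(\code C_0)=\frac14,\qquad
\CC_\infty^{2,0}(\code C_0)\ge\frac5{20-\gamma_p}>\frac14,\qquad
\CC_\infty^{1,\epsilon}(\code C_0)\ge\frac5{20-\zeta_p}>\frac14 .
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:converse} with $c=2$ gives $5/\CC_\infty^{1,0}\ge8+12=20$, and Example~\ref{ex:small} attains this. For the other two bounds, run a scheme of Theorem~\ref{thm:repair} with $m=1$ on the interference of the third passes of all stripes, and use \eqref{eq:smallrate}. The repair messages depend only on the files, the vectors $\bm v$ of these passes, and independent randomness, so privacy is preserved.
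\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $p\ge5$ be a prime. There are linear codes $\code C_1$ and $\code C_2$ over $\mathrm{GF}(p)$ such that, for all $3\le f\le\infty$,
\begin{align}
\CC_f^{1,0}(\code C_1)&<\min\bigl\{\CC_f^{2,0}(\code C_1),\ \CC_f^{1,\epsilon}(\code C_1)\bigr\},\label{eq:sep1}\\
\CC_f^{1,\epsilon}(\code C_2)&<\min\bigl\{\CC_f^{2,\epsilon}(\code C_2),\ \CC_f^{4,0}(\code C_2)\bigr\}.\label{eq:sep2}
\end{align}
Moreover, the supremum of $\CC_\infty^{2,0}(\code C)/\CC_\infty^{1,0}(\code C)$ over the codes of Definition~\ref{def:family} with $M\ge2$ is at least $2/(2-\gamma_p)$, which tends to $8/7$ as $p\to\infty$.
\end{theorem}
\begin{IEEEproof}
Put $\sigma=\min\{\gamma_p,\zeta_p\}$. Both schemes of Theorem~\ref{thm:repair} have bandwidth at most $m+1-\sigma/m^3$.

For $\code C_1$, take type~II with $m=g=1$. The lower bound \eqref{eq:conv} with $c=2$ applies for $f\ge3$ and is at least $2r+3$. The upper bound \eqref{eq:ach} is at most
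\[
2r+3-\sigma+\frac1r+\frac{2r}{M-1}.
\]
Choosing $r>2/\sigma$ and $M>1+4r/\sigma$ gives a positive gap that does not depend on $f$. This proves \eqref{eq:sep1}.

For $\code C_2$, take type~II with $g=1$ and $t=m^4$, so that $r=m^5$. Since $c\le2$, the bound \eqref{eq:conv} applies for $f\ge3$, and it is at least
\[
c(r+1)+1=t(m+1)+\frac{m+1}m+1-\frac{(r+1)2^{-m}}m .
\]
The bound \eqref{eq:ach} is at most
\[
t(m+1)+\frac{m+1}m+1-\frac{\sigma}{m^4}+\frac1{m^5}+\frac{t(m+1)}{M-1}.
\]
The second expression is smaller than the first if we take $m$ large and then $M$ large. This proves \eqref{eq:sep2}.

Finally, take type~I with $m=t=1$ and $M=2$. Then \eqref{eq:ach} and \eqref{eq:conv} give
\[
\frac{\CC_\infty^{2,0}}{\CC_\infty^{1,0}}\ge\frac{2gs+s(s-1)}{4g+(s-1)\bigl(s+g(2-\gamma_p)\bigr)} .
\]
Let $g\to\infty$ and then $s\to\infty$.
\end{IEEEproof}

\section{Numerical Results}

Table~\ref{tab:results} evaluates the zero-error results for many files. For $\code C_0$ the gain is about one percent, since repair accounts for only two of the twenty downloaded symbols. In the long codes of Theorem~\ref{thm:main}, repair dominates the download, and the gain is about $7$ percent for $p=5$ and $14$ percent for $p=257$. The gaps that we prove in the comparisons involving vanishing error are much smaller, and we have not optimized them.

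\begin{table}[ht]
\centering
\caption{Zero-error PIR with one and two rounds}
\label{tab:results}
\begin{tabular}{ccccc}
\toprule
$p$ & $\gamma_p$ & $\CC_\infty^{1,0}(\code C_0)$ & Two-round rate for $\code C_0$ & Gain factor $2/(2-\gamma_p)$ for long codes\\
\midrule
$5$ & $0.1378$ & $0.25$ & $0.2517$ & $1.074$\\
$17$ & $0.2167$ & $0.25$ & $0.2527$ & $1.122$\\
$257$ & $0.2479$ & $0.25$ & $0.2531$ & $1.141$\\
$\to\infty$ & $1/4$ & $0.25$ & $20/79$ & $8/7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The PIR capacity of a linear storage code can depend on the number of rounds and on the error criterion, even with honest noncolluding nodes. We proved this over all prime fields of size at least five and for three or more files, and showed that it does not happen for MDS-PIR capacity-achieving codes. We have not determined the multiround capacity of our codes. We also leave open whether interaction helps for binary codes, and whether its gain is bounded by an absolute constant.

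\appendices

\section{Proof of Theorem~\ref{thm:nogain}}\label{app:nogain}

Achievability follows from Theorem~\ref{thm:known}. For the converse we adapt the recursion of \cite{BU18,LKRG18}, using the rectangle property of communication protocols \cite{KN97}.

Let $\Pi_\theta$ be the list of all responses when file $\theta$ is requested. Let $R_l\subseteq V$ be the set of contents for which node $l$ would have given its actual responses to its actual queries. For $0\le j\le f$, let $\mu_{l,j}$ be the probability that a vector lies in $R_l$ if its first $j$ parts equal $\bm c_l^{\le j}$ and its other parts are uniform. This is a function of the queries, responses, and content of node $l$. By privacy,
\[
E_j=\sum_{l=1}^n\EE[-\log\mu_{l,j}]
\]
does not depend on $\theta$. We claim that, for all $\theta$ and $j$,
\begin{equation}\label{eq:sandwich}
\frac knE_j\le\HH(\Pi_\theta\mid\Omega,\bm X^{\le j})\le E_j .
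\end{equation}

Fix $\Omega$ and $\bm X^{\le j}$. On an information set $\mathcal I$, the vectors $\bm c_l^{>j}$ are independent and uniform. Hence the conditional probability of a value of $\Pi_\theta$ is at most $\prod_{l\in\mathcal I}\mu_{l,j}$. Taking logarithms and expectations, and averaging over the $\nu$ information sets, gives the lower bound.

Two different values of $\Pi_\theta$ first differ in a response of some node to the same queries, so their sets $R_1\times\cdots\times R_n$ are disjoint. Therefore the products $\prod_{l=1}^n\mu_{l,j}$ sum to at most one over the values of $\Pi_\theta$. Gibbs' inequality gives the upper bound.

By \eqref{eq:fano} and \eqref{eq:sandwich}, for $j<f$,
\[
\HH(\Pi_j\mid\Omega,\bm X^{<j})
\ge\beta(k-\delta)+\HH(\Pi_j\mid\Omega,\bm X^{\le j})
\ge\beta(k-\delta)+\frac kn\HH(\Pi_{j+1}\mid\Omega,\bm X^{\le j}),
\]
and the first inequality also holds for $j=f$. Given $\Omega$, the concatenated responses form a prefix code. Thus $\DD\ge\HH(\Pi_1\mid\Omega)\ge\beta(k-\delta)\sum_{j=0}^{f-1}(k/n)^j$. Letting $\delta\to0$ completes the proof.

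\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

Identify $\F$ with $\{0,\ldots,p-1\}$. For $L\ge1$ with $4^L\le p$, put $P=4^L\lfloor p/4^L\rfloor$. If $a<P$ has binary digits $a_0,a_1,\ldots$, we call $a_0,a_2,\ldots,a_{2L-2}$ its \emph{fine digits} and put $\phi(a)=\sum_{d<L}a_{2d}4^d$. If $a\ge P$, its fine digits and $\phi(a)$ are zero by definition. Let $\bar a=a-\phi(a)$. Both maps act on vectors entrywise. We use two facts.
\begin{enumerate}
\item[(F1)] We have $\bar a<P$ if and only if $a<P$. In that case, flipping fine digits of $a$ leaves $\bar a$ unchanged.
\item[(F2)] The sums $\sum_{d<L}\varepsilon_d4^d$ with $\varepsilon_d\in\{-1,0,1,2\}$ are $4^L$ consecutive integers. Hence the residue of such a sum modulo $p$ determines all $\varepsilon_d$.
\end{enumerate}
In both schemes the $N$ codewords, which we call positions, are split into $m$ equal \emph{blocks}. Divisibility conditions on $N$ are met by padding.

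\subsection{The Zero-Error Scheme}

Let $L$ attain the maximum in \eqref{eq:gamma}. The user draws $N$ uniform codewords of $\code S_m$, has each node add its coordinates of them, and subtracts their offsets at the end. We may therefore assume that the input is uniform. Before each round, the user forwards all earlier responses to all nodes.

\emph{Round 1.} Node $y$ sends $\bar y$ at all positions. Node $x_i$ sends $\bar x_i$ on block $i$.

\emph{Round 2.} On block $i$, node $z_i$ computes $z_i+\bar x_i-2\bar y=2\phi(y)-\phi(x_i)$. By (F2) it learns $x_i$ and $y$ there. It sends $u_i$ on block $i$.

For $m=1$ the scheme ends here. In general, the responses now determine $\phi(x_i)-\phi(y)$ on block $i$ and, by (F2), the difference of each pair of fine digits. Call a fine digit of $y$ in block $i$ \emph{tied} if $x_i<P$ and $y<P$ at its position and it equals the corresponding digit of $x_i$. The responses show which digits are tied, and they determine all other digits of $y$. Let $K$ be the smallest number of tied digits in a block, and let $S_i\in\{0,1\}^K$ list the first $K$ tied digits in block $i$.

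\emph{Round 3.} Node $y$ sends $S_i\oplus S_1$ for $2\le i\le m$, and all tied digits that belong to no $S_i$.

\emph{Round 4.} Node $z_i$ knows $S_i$, so it now knows $y$ at all positions. It sends $u_i=y-z_i$ outside block $i$.

The user always obtains all offsets. To bound the download, let $\Pi$ be the list of all responses. Take any $S\in\{0,1\}^K$, replace every $S_i$ by $S_i\oplus S$, and keep the offsets fixed. On block $i$, this flips the same fine digits of $x_i$ as of $y$, because these digits are tied. By (F1), round~1 is unchanged, and the later rounds are unchanged by construction. Thus at least $2^K$ inputs produce $\Pi$, and
\[
\HH(\Pi)\le(m+1)N-\EE[K]\log2 .
\]
As $x_i$ and $y$ are independent and uniform, each position has $(P/p)^2L/2$ tied digits on average. By the law of large numbers, $\EE[K]\log2=(\gamma_p/m+o(1))N$.

The responses within a round are independent given the earlier rounds. In round~1 this holds because $y,x_1,\ldots,x_m$ are independent, and in round~2 because the blocks are independent. Round~3 has one response. The responses of round~4 are independent uniform offsets on which no earlier response depends. Encode each response with a $p$-ary Huffman code for its distribution given the earlier rounds. There are at most $3m+2$ responses, so the expected download is at most $\HH(\Pi)+3m+2$. This proves part~1.

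\subsection{The Vanishing-Error Scheme}

We use the Slepian--Wolf theorem \cite{SW73} in its linear form \cite{Cs82}. Let $(U,S)$ be finite random variables, with $U$ a vector over $\F$. Then $N'$ independent copies of $U$ can be recovered, with probability tending to one, from the corresponding copies of $S$ and their image under a uniformly random linear map with $(\HH(U\mid S)+o(1))N'$ output symbols. We call this image a \emph{hash of rate $\HH(U\mid S)$}. The user draws the maps and includes them in the queries.

Take $L=1$. The user has every node add an independent uniform vector of the user's choice. We may therefore assume that $y$, the $x_i$, and the $z_i$ are all independent and uniform, that the user knows $\Sigma_i=x_i+z_i-2y$, and that it wants $x_i-y$. Split each block into $N'$ \emph{chunks} of $n_0=p^\ell$ positions, where $\ell$ is chosen below.

Consider one chunk of block $i$ and drop the index $i$. Index its positions by $\F^\ell$, and let $\chi\colon\F^{n_0}\to\F^\ell$ be the linear map that sends the unit vector $\bm e_a$ to $a$. Put
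\[
a=\chi(x),\qquad a'=-\chi(z),\qquad T=(x-\bm e_a,\ \bar y,\ z+\bm e_{a'}).
\]
The map $x\mapsto(x-\bm e_a,a)$ is a bijection onto $\ker\chi\times\F^\ell$, and similarly for $z$. Hence $a$ and $a'$ are independent, uniform, and independent of $(T,y)$. Given $T$, knowing $\Sigma$ is equivalent to knowing
\begin{equation}\label{eq:syndrome}
\bm e_a-\bm e_{a'}-2\phi(y),
\end{equation}
and knowing $x-y$ is equivalent to knowing $\bm e_a-\phi(y)$. The entries of \eqref{eq:syndrome} lie in $\{-3,\ldots,1\}$, so they are known as integers because $p\ge5$. There are two cases.
\begin{itemize}
\item If $a=a'$, all entries are even. Then $\phi(y)$ is determined and $a$ remains uniform.
\item If $a\ne a'$, the odd entries mark the set $\{a,a'\}$. Everything is determined unless both odd entries are $-1$ and $y<P$ at both positions. This exception means that $\phi(y_a)=1$, $\phi(y_{a'})=0$, and $y_{a'}<P$. It leaves two equally likely possibilities, related by exchanging $a$ with $a'$ and flipping both digits. They have different $y$ but the same $\bm e_a-\phi(y)$.
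\end{itemize}
Consequently,
\begin{align*}
\psi&\triangleq\HH(x-y\mid T,\Sigma)=\ell p^{-\ell},\\
\rho&\triangleq\HH(y\mid T,\Sigma,x-y)=(1-p^{-\ell})\Bigl(\frac P{2p}\Bigr)^2\log2\ \ge\ \rho_0\triangleq\frac45\Bigl(\frac P{2p}\Bigr)^2\log2 .
\end{align*}
Since $\HH(x,y,z\mid\Sigma)=2n_0$, we also have $\HH(T\mid\Sigma)=2n_0-\psi-\rho$.

\emph{Round 1.} On block $i$, nodes $x_i$, $y$, and $z_i$ hash their components of $T$. The rate of each is the entropy of its component given $\Sigma$ and the preceding components, so the total is $\HH(T\mid\Sigma)$. Nodes $x_i$ and $y$ also apply a common hash of rate $\psi$ to their contents on block $i$. The user decodes $T$, and then decodes $x_i-y$ on block $i$ from the difference of the last two hashes. For $m=1$ the scheme ends here. For $m>1$, node $y$ also sends a hash of rate $(m-1)\rho$ of its whole content, where one source symbol consists of one chunk from every block.

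\emph{Round 2.} The user forwards all $\Sigma_i$, the decoded values, and the last hash to the nodes $z_i$. Node $z_i$ computes $y=(x_i-y)+z_i-\Sigma_i$ on block $i$. On the other blocks, the forwarded values leave entropy $\rho$ per chunk in $y$. Thus the last hash gives node $z_i$ all of $y$. It sends $x_i-y=\Sigma_i-z_i+y$ outside block $i$.

There are boundedly many decoding steps, so the error probability vanishes. Up to $o(N')$, the download is
\[
\bigl[m(2n_0+\psi-\rho)+(m-1)\rho+m(m-1)n_0\bigr]N'
=\Bigl(m+1-\frac{\rho-m\psi}{mn_0}\Bigr)N,
\]
where $N=mn_0N'$. Let $\ell$ be the least integer with $p^{\ell/2}\ge2m/\rho_0$. Since $\ell\le p^{\ell/2}$, we have $m\psi\le\rho_0/2$. Minimality gives $n_0\le4pm^2/\rho_0^2$. This proves part~2 with $\zeta_p=\rho_0^3/(8p)$.

\section{Proof of Theorem~\ref{thm:protocol}}\label{app:protocol}

Let $\beta$ be a large multiple of $r(M-1)$. Protocol~R has three parts, which all start in round~1.

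\emph{Helper symbols.} For each of the $gt$ stars, the user retrieves the coordinates $y,x_1,\ldots,x_m$ of all desired stripes with the protocol for replicated storage \cite{SRR14}. It sends a fresh uniform vector to one of the $M$ replicas, and the same vector plus a unit vector to each of the others. Thus $M$ inner products yield $M-1$ desired symbols. This part costs $\beta gt(m+1)M/(M-1)$.

\emph{Main symbols.} It remains to retrieve $s-r$ main symbols of each stripe. The user does so in $N=\beta(s-r)/r$ passes, each of which requests one symbol from every node in a set $\mathcal J$ of $r$ main nodes. For type~I, the passes request $w_1,\ldots,w_{s-1}$ of every stripe in turn. For type~II, $\mathcal J=\Nat r$ and each pass serves $r$ different stripes. In a pass, the user draws a fresh uniform $\bm v\in V$. It sends $\bm v$ plus the appropriate unit vector to the nodes in $\mathcal J$, and $\bm v$ to all other nodes. The $s$ main nodes return their inner products.

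\emph{Repair.} The helpers keep their inner products with the vectors $\bm v$. For each star these form $N$ codewords of $\code S_m$, and the user runs the repair scheme on them with one replica of each coordinate. It thereby learns the right-hand side of \eqref{eq:coupling} for the interference of every pass. It applies $\bm H$ to the responses of the main nodes and subtracts this value. The result is the invertible matrix $\bm H|_{\mathcal J}$ times the $r$ requested symbols.

The last two parts cost $N(s+gtb+o(1))$. Dividing the total by $\beta$ gives \eqref{eq:ach}. The protocol errs only if one of the $gt$ repairs does.

For every $\theta$, the query vectors that a single node receives are independent, uniform, and independent of the files. A main node receives nothing else. A helper also receives repair queries. These are functions of the files, the unmodified vectors $\bm v$ of the passes, which it has itself received, and the independent randomness of the repair scheme. The functions do not depend on $\theta$. Hence the privacy condition of Definition~\ref{def:protocol} holds.

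\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\subsection{Two Inequalities for Star Codes}

Let $W$ be a finite vector space over $\F$, and let $y,u_1,\ldots,u_m$ be independent and uniform on $W$. For arbitrary functions $\pi_0$, $\pi_i^+$, and $\pi_i^-$ on $W$, put
\[
B_i=\bigl(\pi_i^+(y+u_i),\ \pi_i^-(y-u_i)\bigr),\qquad B=\bigl(\pi_0(y),B_1,\ldots,B_m\bigr),\qquad \bm u=(u_1,\ldots,u_m).
\]
As $p$ is odd, $y+u_i$ and $y-u_i$ are independent and uniform.

\begin{lemma}\label{lem:halving}
We have $\HH(B\mid\bm u)\ge\dfrac{1-2^{-m}}m\,\II(\bm u;B)$.
\end{lemma}
\begin{IEEEproof}
For independent random variables $x,y,z$ on $W$, data processing gives $\II(x;x-y+z)\le\II(x;x-y)$. This is the inequality of \cite{KV83}, and it yields
\begin{equation}\label{eq:KV}
\HH(x+z)+\HH(y)\le\HH(x-y+z)+\HH(y)\le\HH(x-y)+\HH(z-y).
\end{equation}

Let $\Lambda=\log|W|$, $\eta_i=\HH(B_i\mid y)$, $T_i=(u_1,B_1,\ldots,u_i,B_i)$, and $\alpha_i=\II(y;T_i)$, with $\alpha_0=0$. We claim that
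\begin{equation}\label{eq:halving}
2\alpha_i\ge\alpha_{i-1}+\eta_i .
\end{equation}
Draw $x$ and $z$ uniformly from $W$, independently of each other and of $(y,T_{i-1})$. Note that $(x,y,z)$ need not satisfy $x+z=2y$. Put $B^+=\pi_i^+(x)$ and $B^-=\pi_i^-(z)$. The triple $(y,T_{i-1},x)$ has the same distribution as $(y,T_{i-1},y+u_i)$, so
\begin{align*}
\Lambda-\alpha_i=\HH(y\mid T_i)&\le\HH(y\mid T_{i-1},x-y,B^+)\\
&=\HH(y\mid T_{i-1})+\HH(x\mid B^+)-\HH(x-y\mid T_{i-1},B^+).
\end{align*}
The same holds with $(z,B^-)$ in place of $(x,B^+)$. Given $(T_{i-1},B^+,B^-)$, the variables $x,y,z$ are independent. Adding the two bounds and applying \eqref{eq:KV} under this conditioning, we get
\begin{align*}
2(\Lambda-\alpha_i)&\le\HH(y\mid T_{i-1})+\HH(x\mid B^+)+\HH(z\mid B^-)-\HH(x+z\mid B^+,B^-)\\
&=(\Lambda-\alpha_{i-1})+\HH(x\mid x+z,B^+,B^-).
\end{align*}
The pair $(x,z)$ is distributed as $(y+u_i,y-u_i)$. Hence the last term equals $\HH(u_i\mid y,B_i)=\Lambda-\eta_i$, which proves \eqref{eq:halving}.

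Since $y$ and $\bm u$ are independent, \eqref{eq:halving} gives
\[
\HH(B\mid\bm u)\ge\HH(B_1,\ldots,B_m\mid\bm u)=\alpha_m\ge\sum_{i=1}^m2^{i-m-1}\eta_i .
\]
Averaging over the $m$ cyclic orders of the indices gives $\HH(B\mid\bm u)\ge\frac{1-2^{-m}}m\sum_i\eta_i$. Finally, $\II(\bm u;B)\le\II(\bm u;B\mid y)=\HH(B\mid y)\le\sum_i\eta_i$.
\end{IEEEproof}

\begin{lemma}\label{lem:flip}
Let $m=1$. Suppose that, for every value of $y$, every value of $B_1$ has conditional probability at most $p^{-\lambda}$. Then $\HH(B\mid u_1)\ge\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $x=y+u_1$ and $z=y-u_1$, and let $\xi$ be uniform on $W$ and independent of them. The pair $(x+\xi,z-\xi)$ has the same $y$ as $(x,z)$ and a fresh uniform offset. By assumption,
\[
\Pr\bigl[\pi_1^+(x+\xi)=\pi_1^+(x),\ \pi_1^-(z-\xi)=\pi_1^-(z)\bigr]\le p^{-\lambda}.
\]
For fixed $\xi$, the two events are independent. Substituting $z+\xi$ for $z$ shows that the second has the same probability as $\pi_1^-(z+\xi)=\pi_1^-(z)$. Therefore
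\[
\Pr\bigl[\pi_1^+(x+\xi)=\pi_1^+(x),\ \pi_1^-(z+\xi)=\pi_1^-(z)\bigr]\le p^{-\lambda}.
\]
The pair $(x+\xi,z+\xi)$ has the same offset as $(x,z)$ and a fresh uniform $y$. Hence the left-hand side is the expectation of the conditional probability, given $u_1$, of the value that $B_1$ takes. Jensen's inequality gives $\HH(B_1\mid u_1)\ge\lambda$.
\end{IEEEproof}

\subsection{What the Main Nodes Can Convey}

Fix a single-round protocol. From now on, the symbols of Definition~\ref{def:family} denote the contents over all stripes and files, so that $w_i\in V$ and $\bm u_a\in V^r$. Let $A_i$ be the response of main node $i$, and let $A=(A_1,\ldots,A_s)$. Given the request $\theta$ and $\Omega=\omega$, every response is a fixed function of the content of its node. For $0\le j\le f$, put
\[
h_j(\omega)=\frac1\beta\sum_{i=1}^s\HH\bigl(A_i\bigm|w_i^{\le j},\Omega=\omega\bigr),\qquad h_j=\EE[h_j(\Omega)].
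\]
The $i$-th term depends only on the query to node $i$. By privacy, $h_j$ does not depend on $\theta$. We have $h_f=0$, and the download from the main nodes is at least $\beta h_0$. For the request $\theta$, define
\[
\lambda(\omega)=\beta\bigl(s-h_{\theta-1}(\omega)+h_\theta(\omega)\bigr).
\]

\begin{lemma}\label{lem:main}
Fix $\theta$ and $\Omega=\omega$. For every event $\mathcal E$ of positive probability that is determined by the contents of the helpers,
\[
\HH(\bm u_1+\cdots+\bm u_g\mid\mathcal E)\le r\beta f-\lambda(\omega)+\HH\bigl(\bm w^{(\theta)}\bigm|A,\mathcal E\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Given the contents of the helpers, $\bm w$ is a uniform solution of \eqref{eq:coupling}. Hence each $w_i$ is still uniform on $V$ given $\mathcal E$, and
\[
\HH(\bm w\mid\mathcal E)=\HH(\bm u_1+\cdots+\bm u_g\mid\mathcal E)+(s-r)\beta f .
\]
By the chain rule,
\[
\HH(\bm w\mid\mathcal E)\le\HH(\bm w^{<\theta}\mid\mathcal E)+\HH(A\mid\bm w^{<\theta},\mathcal E)+\HH(\bm w^{(\theta)}\mid A,\mathcal E)+\HH(\bm w^{>\theta}\mid A,\bm w^{\le\theta},\mathcal E).
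\]
We bound three of these terms node by node, using the uniformity of each $w_i$. The first is at most $s\beta(\theta-1)$ and the second is at most $\beta h_{\theta-1}(\omega)$. The last is at most
\[
\sum_{i=1}^s\HH\bigl(w_i^{>\theta}\bigm|A_i,w_i^{\le\theta}\bigr)=s\beta(f-\theta)-\beta h_\theta(\omega).
\]
These three bounds sum to $s\beta f-\lambda(\omega)$, and the lemma follows.
\end{IEEEproof}

\subsection{The Download from the Helpers}

Fix a request $\theta$ and a group $a$. Let $B$ be the responses of the helpers of this group, and let $G$ be the contents of all other helpers. Apply Lemma~\ref{lem:main} to each value of $(B,G)$ and average. The variable $G$ is independent of group $a$, and $(\Omega,A,B,G)$ determines all responses. With \eqref{eq:fano} we obtain
\begin{equation}\label{eq:info}
\II(\bm u_a;B\mid\Omega)=r\beta f-\HH(\bm u_a\mid B,\Omega)\ge\EE[\lambda(\Omega)]-\beta\delta .
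\end{equation}

Given $\Omega=\omega$, group $a$ is in the setting of Lemmas~\ref{lem:halving} and~\ref{lem:flip} with $W=V^t$. Here each function collects the responses of the $tM$ helpers that hold the same coordinate of their stars. The download $\DD_a$ from the group satisfies
\[
\DD_a\ge\HH(B\mid\Omega)=\II(\bm u_a;B\mid\Omega)+\HH(B\mid\bm u_a,\Omega).
\]
Lemma~\ref{lem:halving} and \eqref{eq:info} now give
\begin{equation}\label{eq:helper}
\DD_a\ge c\beta\,(s-h_{\theta-1}+h_\theta-\delta)\qquad\text{for every }\theta\in\Nat f,
\end{equation}
with $c=(m+1-2^{-m})/m$.

Suppose next that $m=1$ and $P_{\mathrm e}=0$. Fix $\omega$, and let $\mathcal E$ be an event that fixes $G$ as well as $y$ and $B_1$ in group $a$. All helper responses are constant on $\mathcal E$. Since the user never errs, $\HH(\bm w^{(\theta)}\mid A,\mathcal E)=0$, however small the probability of $\mathcal E$ is. Given $\mathcal E$, the vector $\bm u_a$ is uniform on the set of offsets that produce this value of $B_1$ with this $y$. By Lemma~\ref{lem:main}, the set has at most $p^{r\beta f-\lambda(\omega)}=|W|\,p^{-\lambda(\omega)}$ elements. Thus Lemma~\ref{lem:flip} applies and gives $\HH(B\mid\bm u_a,\Omega)\ge\EE[\lambda(\Omega)]$. Together with \eqref{eq:info}, this proves \eqref{eq:helper} with $c=2$ and $\delta=0$.

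\subsection{The Total Download}

Let $Z$ be the contents of all helpers. When file $j$ is requested, \eqref{eq:fano} gives
\[
\beta h_{j-1}\ge\HH(A\mid\Omega,Z,\bm w^{<j})\ge\beta(s-r-\delta)+\HH(A\mid\Omega,Z,\bm w^{\le j}).
\]
Given $(\Omega,Z,\bm w^{\le j})$, any $s-r$ of the vectors $w_i^{>j}$ are independent and uniform. Averaging over all sets of $s-r$ main nodes, as in \cite{BU18}, we obtain
\[
h_{j-1}\ge s-r-\delta+\Bigl(1-\frac rs\Bigr)h_j,\qquad j\in\Nat f .
\]
Put $h'=h_0-(s-r-\delta)$. Starting the recursion from $h_f=0$ yields
\begin{equation}\label{eq:hprime}
h_{f-1}\ge s-r-\delta\qquad\text{and}\qquad h'\ge(s-r-\delta)\sum_{j=1}^{f-1}\Bigl(1-\frac rs\Bigr)^j .
\end{equation}
The differences $h_{\theta-1}-h_\theta$ for $\theta\in\Nat{f-1}$ sum to $h_0-h_{f-1}\le h'$, so one of them is at most $h'/(f-1)$. Using this $\theta$ in \eqref{eq:helper} for all $g$ groups, we conclude that
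\[
\frac{\DD}{\beta}\ge h_0+gc\Bigl(s-\delta-\frac{h'}{f-1}\Bigr)
=gc(s-\delta)+(s-r-\delta)+\Bigl(1-\frac{gc}{f-1}\Bigr)h' .
\]
The coefficient of $h'$ is nonnegative because $f\ge gc+1$. Inserting \eqref{eq:hprime} and letting $\delta\to0$ proves \eqref{eq:conv} in both cases.

\end{document}
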